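# A Short Proof of the Worst-Case Guarantees for the Good-Turing Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ independent symbols from an unknown distribution on a countable alphabet. The Good-Turing (GT) estimator predicts the occupancy probability (OP), the combined mass of the symbols drawn exactly $k$ times. Painsky (2022) bounded its worst-case mean squared error explicitly for all $0<2k<n$ and, by a separate argument, more tightly for fixed $k$. We derive both results from one short identity, with no loss in the constants or in the range of $k$. Viewing GT as a leave-one-out average shows that pairs of distinct symbols contribute only a nonpositive term and a second difference of binomial probabilities in the sample size. Log-concavity bounds this difference in one line. We also recover the $O(n^{-4/5})$ risk of the hybrid estimator.

**Keywords:** Good-Turing Estimator, Occupancy Probability, Leave-One-Out, Log-Concavity

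## 1. Introduction

Suppose that a sample $X^n$ is drawn from a distribution $p$ on a large alphabet $\mathcal X$. Empirical frequencies then describe the rare symbols poorly. Good (1953), following Turing, estimated the mass of the symbols seen $k$ times by the fraction of the sample taken up by those seen $k+1$ times.

Painsky (2022) showed that the mean squared error (MSE) of this rule is $O(\sqrt k/n)$ for every $p$. His main theorem is an explicit finite-sample inequality, restated below as Theorem 1. Its proof expands the risk into multinomial probabilities, collects them into a polynomial in two symbol probabilities, and reduces the resulting two-variable maximization to one variable. His sharper result for fixed $k$ requires a separate, term-by-term asymptotic analysis.

In this work we vary the sample size instead of the counts. The three moments that make up the MSE turn out to contain the same probability, evaluated at sample sizes $n-2$, $n-1$ and $n$. This observation gives:

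- An exact risk identity, with no multinomial algebra.
- The fixed $k$ guarantees, directly from Pascal's rule.
- The finite-sample bound for all $0<2k<n$, from the monotonicity of a ratio of binomial probabilities.

Section 2 reviews earlier work, and Section 3 states the theorem. Section 4 contains the proof. Section 5 treats the hybrid of the GT and maximum likelihood (ML) estimators, and Section 6 concludes.

## 2. Previous Work

Write $p_u>0$ for the probability of a symbol $u$, $N_u(X^n)$ for its count, and $\Phi_k$ for the number of symbols with count $k$. The OP and its two estimators are

$$M_k(X^n)=\sum_u p_u\mathbb 1(N_u(X^n)=k),\qquad \hat M_k^{GT}=\frac{(k+1)\Phi_{k+1}}{n},\qquad \hat M_k^{ML}=\frac{k\Phi_k}{n}.$$

McAllester and Schapire (2000) proved high-probability bounds on the GT error. Drukh and Mansour (2005) improved their dependence on $k$ and studied a switch from GT to ML. Rajaraman et al. (2017) analyzed the MSE for $k=0$ by summing over pairs of symbols, and Painsky (2022) extended this approach to general $k$. From the last two works we keep the device of bounding a $p$-average by a maximum. The function $H$ below, its critical points, and the closing use of Stirling's formula are also Painsky's. They are built into the statement of his theorem, and what we simplify is the route to them.

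The leave-one-out interpretation of GT is well known; see Pananjady et al. (2024). Expanding the MSE of a leave-one-out estimate by exchangeability goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). The terms of this expansion are usually bounded through a stability parameter, as in Feldman et al. (2026). In this way Chatterjee et al. (2025) obtain a risk of at most $C_k/n$ for fixed $k$. Such bounds do not retain Painsky's constants, so we evaluate the terms exactly.

More recently, Yi and You (2026) obtained the order $\sqrt k/n$, with a large absolute constant, for a more general target. The one-symbol terms of our identity (8) appear in the same form in their analysis.

## 3. Problem Statement

Let $\Delta$ be the class of distributions on countable alphabets, and define

$$R_n(\hat M_k,p)=\mathbb E\big(\hat M_k-M_k(X^n)\big)^2,\qquad R_n(\hat M_k,\Delta)=\sup_{p\in\Delta}R_n(\hat M_k,p).$$

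By Markov's inequality, the absolute error is at most $\sqrt{R_n(\hat M_k,\Delta)/\delta}$ with probability at least $1-\delta$. Write $D(x\|t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}$. Our goal is the following result.

**Theorem 1 (Painsky, 2022, Theorem 6)** *Let $0<2k<n$, and set*

$$t_1=\frac{k}{n-1},\qquad t_2=\frac{k+1}{n+1},\qquad q_\pm=\frac{k(n-1)}{n^2}+\frac1{2n}\pm\frac{\sqrt{(n-2k)(n-2k+4kn)}}{2n^2}.$$

*Then*

$$\begin{aligned}R_n(\hat M_k^{GT},\Delta)\le{}&\max_{q\in\{q_-,q_+\}\cap[0,1/2]}\left(\frac{q-k/n}{q-1/2}\right)^2\frac{e^{-nD(2k/n\|2q)}}{\sqrt{8\pi^3e^{-2}k^2(1-2k/n)}}\\&+\frac{(k+1)(1-k/n)}{n(1-t_1)}\cdot\frac{e^{-nD(k/n\|t_1)}}{\sqrt{2\pi k(1-k/n)}}+\frac{t_2\,e^{-nD(k/n\|t_2)}}{\sqrt{2\pi k(1-k/n)}}.\end{aligned}\tag{1}$$

When $n=2k+2$ we have $q_+=1/2$, where the first term is defined by continuity.

We use a few standard facts about $\mathrm{Bin}(j;N,t)=\binom Njt^j(1-t)^{N-j}$, taken to be zero unless $0\le j\le N$. The definition gives

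$$t\,\mathrm{Bin}(j;N,t)=\frac{j+1}{N+1}\,\mathrm{Bin}(j+1;N+1,t),\tag{2}$$

$$\mathrm{Bin}(j;N-1,t)=\frac{1-j/N}{1-t}\,\mathrm{Bin}(j;N,t)\qquad(t<1).\tag{3}$$

Let $\beta_{N,j}=\max_t\mathrm{Bin}(j;N,t)$. For $0<j<N$ the maximum is at $t=j/N$, and

$$\mathrm{Bin}(j;N,t)=\beta_{N,j}\,e^{-ND(j/N\|t)},\qquad \beta_{N,j}\le\frac1{\sqrt{2\pi j(1-j/N)}}.\tag{4}$$

Indeed, Stirling's formula states that $j!=\sigma_j\sqrt{2\pi j}\,(j/e)^j$, where $\sigma_j$ decreases to $1$ from $\sigma_1=e/\sqrt{2\pi}$ (Robbins, 1955). The two sides of the inequality in (4) therefore have ratio $\sigma_N/(\sigma_j\sigma_{N-j})\le1$. Finally, an average is at most a maximum, so

$$\mu_{N,j}\triangleq\mathbb E\,M_j(X^N)=\sum_up_u\,\mathrm{Bin}(j;N,p_u)\le\beta_{N,j}.\tag{5}$$

## 4. The MSE of the Good-Turing Estimator

Let $n\ge2$ and $0\le2k<n$. Abbreviate $G_k=\hat M_k^{GT}$ and $M_k=M_k(X^n)$, and draw two more independent symbols $X_{n+1},X_{n+2}$ from $p$. For $1\le i\le n+2$, let $I_i$ indicate that $X_i$ appears exactly $k$ times among the $X_j$ with $j\le n$ and $j\ne i$.

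Then $G_k=\frac1n\sum_{i\le n}I_i$. Given $X^n$, the variables $I_{n+1},I_{n+2}$ are independent with mean $M_k$. By symmetry, $\mathbb EG_k=\mathbb EI_1=\mu_{n-1,k}$ and

$$\mathbb EG_k^2=\tfrac1n\mathbb EI_1+\tfrac{n-1}n\mathbb E(I_1I_2),\qquad \mathbb E(G_kM_k)=\mathbb E(I_1I_{n+1}),\qquad \mathbb EM_k^2=\mathbb E(I_{n+1}I_{n+2}).\tag{6}$$

Each product of indicators concerns two draws. If their symbols differ, neither draw affects the count of the other. The product then equals one exactly when both symbols appear $k$ times in the rest of the sample, whose size is $n-2$, $n-1$ or $n$, respectively. Accordingly, define

$$Q_j=\sum_{u\ne v}p_up_v\,\mathrm P\big(N_u(X^j)=N_v(X^j)=k\big).$$

If the two symbols coincide, $I_1I_2=1$ requires $k-1$ appearances in the rest of the sample, and $I_{n+1}I_{n+2}=1$ requires $k$. The product $I_1I_{n+1}$ vanishes, since its two counts differ by one. Using (2),

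$$\begin{aligned}\mathbb E(I_1I_2)&=Q_{n-2}+\sum_up_u^2\,\mathrm{Bin}(k-1;n-2,p_u)=Q_{n-2}+\tfrac k{n-1}\mu_{n-1,k},\\ \mathbb E(I_1I_{n+1})&=Q_{n-1},\\ \mathbb E(I_{n+1}I_{n+2})&=Q_n+\sum_up_u^2\,\mathrm{Bin}(k;n,p_u)=Q_n+\tfrac{k+1}{n+1}\mu_{n+1,k+1}.\end{aligned}\tag{7}$$

Substituting in (6) proves the following identity.

**Proposition 2** *For every $p\in\Delta$,*

$$R_n(\hat M_k^{GT},p)=\frac{k+1}n\mu_{n-1,k}+\frac{k+1}{n+1}\mu_{n+1,k+1}-\frac{Q_{n-2}}n+\big(Q_n-2Q_{n-1}+Q_{n-2}\big).\tag{8}$$

Two symbols appear $k$ times each when they receive $2k$ draws in total and share them equally. Hence

$$Q_j=\sum_{u\ne v}w_{uv}\,\mathrm{Bin}(2k;j,p_u+p_v),\qquad w_{uv}=p_up_v\,\mathrm{Bin}\Big(k;2k,\frac{p_u}{p_u+p_v}\Big).\tag{9}$$

The weights are nonnegative, do not depend on $j$, and sum to at most $\beta_{2k,k}\le1$. It therefore remains to bound the second difference, in the sample size, of a single binomial probability.

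### 4.1 Fixed k Analysis

Pascal's rule reads

$$\mathrm{Bin}(j;N+1,t)-\mathrm{Bin}(j;N,t)=t\big(\mathrm{Bin}(j-1;N,t)-\mathrm{Bin}(j;N,t)\big).$$

Each difference in $N$ thus produces a factor $t$, which (2) converts to a factor $O(1/N)$ when $j$ is fixed. First differences are therefore $O(1/N)$ and second differences are $O(1/N^2)$, uniformly in $t$.

It follows that the last term of (8) is $O(n^{-2})$, and that $\mu_{n+1,k+1}$ is within $O(1/n)$ of $\mu_{n-1,k+1}=\mathbb EG_{k+1}$. Also, $Q_{n-2}=\mathbb EG_k^2+O(1/n)$ by (6) and (7). This proves the first part of the next theorem.

**Theorem 3** *For fixed $k\ge0$, uniformly in $p$,*

$$R_n(\hat M_k^{GT},p)=\frac1n\,\mathbb E\Big((k+1)(G_k+G_{k+1})-G_k^2\Big)+O(n^{-2}).\tag{10}$$

*For fixed $k\ge1$, with $a_j=j^je^{-j}/j!$,*

$$R_n(\hat M_k^{GT},\Delta)\le\frac{(k+1)(a_k+a_{k+1})-a_k^2}{n}+O(n^{-2}).\tag{11}$$

For the second part, use $\mathbb EG_k^2\ge(\mathbb EG_k)^2$ and note that $x(k+1-x)$ increases on $[0,1]$. Then apply $\mathbb EG_j\le\beta_{n-1,j}=a_j+O(1/n)$ for $j=k,k+1$.

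Equation (10) is Theorem 1 of Painsky (2022), whose coefficients differ from ours by factors $1+O(1/n)$. The bound (11) agrees with his Theorem 4 up to its $o(1/n)$ remainder. His Theorem 5 is the bound $g(k)/n+o(1/n)$, where

$$g(k)=\sigma_1(k+1)(c_k+c_{k+1})-c_k^2,\qquad c_j=\frac1{\sqrt{j+1}}\Big(\frac j{j+1}\Big)^j.$$

This follows from (11), since $a_j=(\sigma_1/\sigma_{j+1})c_j$ lies between $c_j$ and $\sigma_1c_j$.

### 4.2 Large k Analysis

We now allow any $k$ with $0<2k<n$; Section 4.1 is not needed here. For $0\le\ell<n$ and $0<s<1$, put $b_j=\mathrm{Bin}(\ell;j,s)$. By (3), the ratio $b_{j-1}/b_j=(1-\ell/j)/(1-s)$ is nondecreasing in $j$, so the sequence is log-concave. With $r=b_{n-1}/b_n$, we obtain

$$b_n-2b_{n-1}+b_{n-2}\le b_n(1-2r+r^2)=\Big(\frac{s-\ell/n}{1-s}\Big)^2\mathrm{Bin}(\ell;n,s)\triangleq H_{n,\ell}(s).\tag{12}$$

If $\ell\le n-2$, both sides are polynomials in $s$, and we let $h_{n,\ell}$ be the maximum of $H_{n,\ell}$ on $[0,1]$. If $\ell=n-1$, we take the maximum on $[0,\ell/n]$ instead. Beyond that point $b_n\le b_{n-1}$ and $b_{n-2}=0$, so the left side of (12) is nonpositive. In both cases the second difference is at most $h_{n,\ell}$ for every $s\in[0,1]$.

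Apply this to (9), use (5), and drop the nonpositive term of (8). We arrive at the main bound.

**Theorem 4** *For $0<2k<n$,*

$$R_n(\hat M_k^{GT},\Delta)\le\beta_{2k,k}\,h_{n,2k}+\frac{k+1}n\beta_{n-1,k}+\frac{k+1}{n+1}\beta_{n+1,k+1}.\tag{13}$$

One differentiation, carried out in Appendix A, locates the maximum of $H_{n,\ell}$.

**Proposition 5** *Let $n\ge2$, $0\le\ell<n$ and $d=n-\ell$. The maximum $h_{n,\ell}$ is attained at a root of*

$$(ns-\ell)^2=2ds.\tag{14}$$

*Moreover, $h_{n,\ell}\le6\sqrt{(\ell+1)/(nd^3)}$.*

**Proof of Theorem 1** We compare (13) with (1) term by term. For $\ell=2k$ the roots of (14) are $2q_\pm$. So, for one of the points $q=q_\pm$ lying in $[0,1/2]$, the first term of (13) equals

$$\beta_{2k,k}\,\beta_{n,2k}\Big(\frac{q-k/n}{q-1/2}\Big)^2e^{-nD(2k/n\|2q)}.$$

By (4), $\beta_{2k,k}\beta_{n,2k}\le1/\sqrt{4\pi^2k^2(1-2k/n)}$, and $4\pi^2>8\pi^3e^{-2}$. By (3) and (2), the other two terms of (13) equal

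$$\frac{(k+1)(1-k/n)}{n(1-t_1)}\,\mathrm{Bin}(k;n,t_1)\qquad\text{and}\qquad t_2\,\mathrm{Bin}(k;n,t_2).$$

Applying (4) to each gives (1). ∎

The asymptotic form follows as well. Since $\beta_{2k,k}\le1/\sqrt{\pi k}\le1/\sqrt{2k+1}$, Proposition 5 bounds the first term of (13) by $6/\sqrt{n(n-2k)^3}$. The points $t_1,t_2$ are at most $1/2$ and lie within $1/n$ of $k/n$. So, by (4), each remaining term is at most $(1+O(1/k))\sqrt k\big/\big(n\sqrt{2\pi(1-k/n)}\big)$.

**Corollary 6** *For $0<2k<n$, with an absolute implied constant,*

$$R_n(\hat M_k^{GT},\Delta)\le\sqrt{\frac2\pi}\,\frac{\sqrt k}{n\sqrt{1-k/n}}+O\left(\frac1{n\sqrt k}+\frac1{\sqrt{n(n-2k)^3}}\right).\tag{15}$$

*In particular, $R_n(\hat M_k^{GT},\Delta)=O(\sqrt k/n)$ throughout this range.*

For the last claim, the final fraction in (15) is $O(n^{-2})$ if $k\le n/4$. Otherwise it is at most $1/\sqrt n\le2\sqrt k/n$.

Corollary 7 of Painsky (2022) has the same leading term, with remainder $O(1/\sqrt{kn})$. Equation (15) gives that remainder whenever $(n-2k)^3\ge k$. Some restriction near $k=n/2$ is necessary: Appendix B shows that the stated remainder fails at $n=2k+2$. Theorem 1 is unaffected.

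## 5. The ML and Hybrid Estimators

The same function $H$ controls the ML estimator. For $1\le k\le n$, its error is $\sum_u(k/n-p_u)\mathbb 1(N_u=k)$. The diagonal terms of the expected square sum to at most $\sum_u\mathrm{Var}(N_u/n)\le1/n$.

The other terms vanish if $2k>n$. Otherwise, take $u\ne v$ and $s=p_u+p_v$. Since $4p_up_v\le s^2$,

$$\Big(p_u-\frac kn\Big)\Big(p_v-\frac kn\Big)\le\frac{(s-2k/n)^2}4,\qquad \mathrm{Bin}\Big(k;2k,\frac{p_u}s\Big)=\beta_{2k,k}\Big(\frac{4p_up_v}{s^2}\Big)^k\le\beta_{2k,k}\frac{4p_up_v}{s^2}.$$

Multiplying these bounds together with $\mathrm{Bin}(2k;n,s)$ shows that the pair contributes at most $p_up_v\,\beta_{2k,k}H_{n,n-2k}(1-s)$. By Proposition 5,

$$R_n(\hat M_k^{ML},\Delta)\le\frac1n+\beta_{2k,k}\,h_{n,n-2k}\le\frac1n+\frac2{k^2}.\tag{16}$$

Let $\hat M_k^{hyb}$ be the GT estimator for $k\le n^{2/5}$ and the ML estimator otherwise. For $n\ge4$ the first range satisfies $2k<n$. We use (10) for $k=0$, Corollary 6 for the rest of that range, and (16) beyond it.

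**Theorem 7 (Painsky, 2022, Theorem 9)** *Uniformly in $0\le k\le n$,*

$$R_n(\hat M_k^{hyb},\Delta)=O(n^{-4/5}).$$

At a fixed confidence level, the resulting error is $O(n^{-2/5})$.

## 6. Discussion and Conclusions

The proof of Theorem 1 rests on the identity (8), the mixture (9) and the inequality (12). The remaining steps only express (13) in the notation of (1). The identity also explains why the two regimes give different bounds. The term $-Q_{n-2}/n$ affects the leading constant for fixed $k$, while it is of lower order when $k$ grows.

We have not revisited the bounded-alphabet computations, the finer ML bound or the simultaneous bounds of Painsky (2022). Since (8) is exact for each $p$, it may be useful for sharpening the bounded-alphabet and simultaneous results.

## Appendix A - A Proof for Proposition 5

Write

$$H(s)=H_{n,\ell}(s)=\frac1{n^2}\binom n\ell s^\ell(1-s)^{d-2}(ns-\ell)^2.$$

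This function vanishes at both ends of the interval of maximization, except at $s=1$ when $d=2$. That point is itself a root of (14). At an interior maximum $H$ is positive, and

$$0=\frac{H'(s)}{H(s)}=\frac{\ell-ns}{s(1-s)}+\frac{2d}{(ns-\ell)(1-s)},$$

which is (14). This is all that Theorem 1 requires.

We turn to the size of the maximum. If $d=1$, both factors of $H$ in (12) are at most $1$ on $[0,\ell/n]$, and the claim holds. If $d\ge2$, substituting (14) in $H$ gives

$$h_{n,\ell}=\frac{2(\ell+1)}{n(d-1)}\,\mathrm{Bin}(\ell+1;n-1,s)\le\frac{2(\ell+1)}{n(d-1)}\sqrt{\frac n{(\ell+1)(d-1)}}.$$

For $d=2$ the inequality holds because the square root exceeds $1$. For $d\ge3$ it follows from (4) and $2\pi(d-2)\ge d-1$. The claim now follows from $d-1\ge d/2$ and $2^{5/2}<6$. ∎

## Appendix B - The Case n = 2k + 2

Let $p=(1/2,1/2)$ and $n=2k+2$, and put $\beta=\beta_{n,k+1}\sim\sqrt{2/(\pi n)}$. With probability $\beta$ both counts equal $k+1$, and the GT error is $1$. With probability $2\beta(k+1)/(k+2)$ the counts are $k$ and $k+2$, and the error is $-1/2$. In all other cases it is zero. Therefore

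$$R_n(\hat M_k^{GT},p)=\beta\Big(1+\frac{k+1}{2(k+2)}\Big)\sim\frac32\sqrt{\frac2{\pi n}}.$$

The leading term of (15) is asymptotic to $\sqrt{2/(\pi n)}$. The excess is thus of order $n^{-1/2}$, which matches the remainder in (15) and is not $O(1/\sqrt{kn})$.

## References

S. Chatterjee, P. Diaconis, and S. Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025.

L. Devroye and T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25(2):202–207, 1979.

E. Drukh and Y. Mansour. Concentration bounds for unigram language models. *Journal of Machine Learning Research*, 6:1231–1264, 2005.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

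D. A. McAllester and R. E. Schapire. On the convergence rate of Good-Turing estimators. In *COLT*, pages 1–6, 2000.

A. Painsky. Convergence guarantees for the Good-Turing estimator. *Journal of Machine Learning Research*, 23(279):1–37, 2022.

A. Pananjady, V. Muthukumar, and A. Thangaraj. Just wing it: Near-optimal estimation of missing mass in a Markovian sequence. arXiv:2404.05819, 2024.

N. Rajaraman, A. Thangaraj, and A. T. Suresh. Minimax risk for missing mass estimation. In *IEEE International Symposium on Information Theory*, pages 3025–3029, 2017.

H. Robbins. A remark on Stirling's formula. *The American Mathematical Monthly*, 62(1):26–29, 1955.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics*, 6(3):506–514, 1978.

J. Yi and L. You. The price of similarity in Good-Turing estimation. arXiv:2611.38912, 2026.
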